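\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand\inner[2]{\langle #1, #2 \rangle}
\newcommand{\tco}{\mathcal{T}^1}
\newcommand{\bo}{B(L^2(\R^d))}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Rdd}{\mathbb{R}^{2d}}
\newcommand{\HS}{L^2(\R^d)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Concentration of the spreading function]{Concentration of the spreading function: Lieb's inequality and the second derivative test}
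\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary and self-contained proof of the uncertainty principle of Luef and Skrettingland for the spreading function of a trace class operator, with the original constants, in all dimensions and for all exponents $p>2$. This principle is equivalent to Lieb's sharp inequality for ambiguity functions, whose proof uses the sharp Hausdorff--Young inequality and the sharp Young inequality. We replace both by the second derivative test in a finite-dimensional space of polynomials. We also include short proofs of the characterizations of positive correspondence rules and of positive Cohen class distributions with the correct total energy.
\end{abstract}
\maketitle

\section{Introduction}

This paper is concerned with two questions about linear filters: (i) How small can a set be if it carries most of the spreading function of a filter? (ii) What tools are needed to bound its size? Up to a phase factor, the spreading function of a trace class operator $S$ on $\HS$ is its \textit{Fourier-Wigner transform}
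\begin{equation*}
  \F_W(S)(z)=e^{-\pi i x\cdot\omega}\tr(\pi(-z)S),\qquad z=(x,\omega)\in\Rdd,
\end{equation*}
where $\pi(z)\psi(t)=e^{2\pi i\omega\cdot t}\psi(t-x)$. Luef and Skrettingland answer the first question by the theorem displayed in the introduction of \cite{LS} and proved in its section 4. Here $\mu$ is Lebesgue measure and $\|S\|_{\tco}$ is the trace norm.

\begin{thm*}
Suppose that $S$ is a trace class operator, that $\Omega\subset\Rdd$ has finite measure, and that $\iint_\Omega|\F_W(S)(z)|^2\,dz\geq1-\epsilon$, where $0\leq\epsilon\leq1$. Then
\begin{equation*}
  \mu(\Omega)\geq\frac{(1-\epsilon)^{p/(p-2)}\left(\frac p2\right)^{2d/(p-2)}}{\|S\|_{\tco}^{2p/(p-2)}}\qquad\text{for every }p>2.
\end{equation*}
\end{thm*}

The proof in \cite{LS} follows an argument of Gr\"ochenig \cite[Thm. 3.3.3]{Gr}. It reduces the theorem in a few lines to Lieb's inequality \cite{Lieb} for the cross-ambiguity function,
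\begin{equation}\label{eq:lieb}
  \iint_{\Rdd}|A(\psi,\varphi)(z)|^p\,dz\leq\left(\frac2p\right)^d\|\psi\|_{L^2}^p\|\varphi\|_{L^2}^p,\qquad p>2.
\end{equation}
All of the difficulty lies in \eqref{eq:lieb}. Indeed, we show in section \ref{sec:spreading} that the theorem gives back \eqref{eq:lieb}, sharp constant included. Lieb derives \eqref{eq:lieb} from two substantial theorems: the sharp Hausdorff--Young inequality of Babenko and Beckner \cite{Be}, and the sharp convolution inequality of Beckner and Brascamp--Lieb \cite{Be,BL}. This is the only proof known to us that covers arbitrary $\psi,\varphi$ and all real $p>2$. New proofs of its cases of equality and of the associated entropy inequality were recently given by Gr\"ochenig, Nicola and Shafkulovska \cite{GNS}.

Other methods apply in special cases. For a Gaussian window $\varphi$ one may use the logarithmic Sobolev inequality, as Carlen does \cite{Ca}, or the Faber--Krahn inequality of Nicola and Tilli \cite{NT}. For $\psi=\varphi$ and even integers $p$, Gr\"ochenig and Nicola \cite{GN} prove a sharp bound on every centered ball. They also show that the Faber--Krahn inequality is false for general ambiguity functions.

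Our answer to the second question is that calculus suffices. If $\psi$ and $\varphi$ are a Gaussian times polynomials $f$ and $g$, then $A(\psi,\varphi)$ is a Gaussian times a polynomial $F$, and \eqref{eq:lieb} becomes a bound for a Gaussian $L^p$-norm of $F$. We make the Gaussian weight slightly narrower and maximize this norm over normalized $f,g$ of bounded degree. Then we apply the second derivative test to the two variations
\begin{equation*}
  (f+s\,\partial_jf,\ g+s\,\partial_jg)\qquad\text{and}\qquad(f+s\,\partial_jf,\ g-s\,\partial_jg).
\end{equation*}
A weighted average of the two resulting inequalities forces $|F|$ to be constant, and the Cauchy--Schwarz inequality bounds this constant by one. This is the content of section \ref{sec:extremal}. The argument treats all dimensions at once and needs no rearrangement, tensorization, central limit theorem or monotone flow. Besides calculus and basic integration theory, the proof of the theorem uses only the completeness of the Hermite functions and the singular value decomposition.

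Two further results of \cite{LS} are characterizations of positive operators of trace one: by positive correspondence rules, a theorem due to Holevo and Werner \cite{Ho,We}, and by positive Cohen class distributions. Section \ref{sec:rules}, which is independent of sections \ref{sec:extremal} and \ref{sec:spreading}, derives both from Moyal's identity.

\section{Notation and terminology}

Inner products are linear in the first argument, and $\psi\otimes\varphi$ is the operator $\xi\mapsto\inner{\xi}{\varphi}\psi$. We use the Gaussian probability measures
\begin{equation*}
  d\gamma(t)=(2\pi)^{-d/2}e^{-|t|^2/2}\,dt\ \text{ on }\Rd,\qquad
  d\nu_\tau(\zeta)=(\pi\tau)^{-d}e^{-|\zeta|^2/\tau}\,d\zeta\ \text{ on }\C^d,
\end{equation*}
where $\tau>0$ and $d\zeta$ is Lebesgue measure. The inner product and norm of $L^2(\gamma)$ are $\inner{\cdot}{\cdot}_\gamma$ and $\|\cdot\|_\gamma$. We write $\mathcal P=\C[t_1,\dots,t_d]$, and $\mathcal P_m$ for the subspace of polynomials of degree at most $m$. For a complex variable $s=s_1+is_2$ we put $\partial_s=\frac12(\partial_{s_1}-i\partial_{s_2})$ and $\partial_{\bar s}=\frac12(\partial_{s_1}+i\partial_{s_2})$. Since $4\partial_s\partial_{\bar s}$ is the Laplacian, a real $C^2$-function $\Phi$ satisfies $\partial_s\Phi=0$ and $\partial_s\partial_{\bar s}\Phi\leq0$ at a local maximum.

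\section{Preliminaries}

\subsection{The ambiguity function and the Fourier-Wigner transform}
For $\psi,\varphi\in\HS$, the \textit{cross-ambiguity function} is
\begin{equation*}
  A(\psi,\varphi)(z)=e^{\pi ix\cdot\omega}\inner{\psi}{\pi(z)\varphi}=\int_{\Rd}\psi\left(t+\tfrac x2\right)\overline{\varphi\left(t-\tfrac x2\right)}e^{-2\pi i\omega\cdot t}\,dt.
\end{equation*}
It is bounded by $\|\psi\|_{L^2}\|\varphi\|_{L^2}$, and a change of variables shows that it equals $\F_W(\psi\otimes\varphi)$. Every $S\in\tco$ has a singular value decomposition $S=\sum_ns_n\,\psi_n\otimes\varphi_n$, with unit vectors $\psi_n,\varphi_n$ and numbers $s_n\geq0$ whose sum is $\|S\|_{\tco}$. Hence
\begin{equation}\label{eq:svd}
  \F_W(S)=\sum_ns_nA(\psi_n,\varphi_n),
\end{equation}
with uniform convergence.

\subsection{Polynomials times a Gaussian}
For $f\in\mathcal P$ let $\psi_f(t)=2^{d/4}f(2\sqrt\pi\,t)e^{-\pi|t|^2}$, so that $\|\psi_f\|_{L^2}=\|f\|_\gamma$. The functions $\psi_f$ are the finite linear combinations of Hermite functions, and are therefore dense in $\HS$. For $f,g\in\mathcal P$ we define
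\begin{equation*}
  [f,g](\zeta)=\int_{\Rd}f(t+\zeta)\,\overline{g(t-\zeta)}\,d\gamma(t),\qquad\zeta\in\C^d.
\end{equation*}
This is a polynomial in $\zeta$ and $\bar\zeta$. It is linear in $f$ and antilinear in $g$, and $[f,g](0)=\inner fg_\gamma$.

\begin{lem}\label{lem:bracket}
Let $f,g\in\mathcal P$.
\begin{enumerate}
\item If $\zeta=\sqrt\pi(x-i\omega)$, then $A(\psi_f,\psi_g)(x,\omega)=e^{-|\zeta|^2/2}[f,g](\zeta)$.
\item Fix $j\in\{1,\dots,d\}$ and write $f'=\partial f/\partial t_j$ and $Nf=t_jf'-f''$. Then
\begin{align}
  \partial_{\zeta_j}[f,g]&=[f',g], & \partial_{\bar\zeta_j}[f,g]&=-[f,g'],\label{eq:der}\\
  [Nf,g]&=[f',g']+\zeta_j[f',g], & [f,Ng]&=[f',g']-\bar\zeta_j[f,g'].\label{eq:number}
\end{align}
In particular $\inner{Nf}{f}_\gamma=\|f'\|_\gamma^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) In the integral defining $A(\psi_f,\psi_g)$ the exponents add up to
\begin{equation*}
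  -2\pi\sum_{k=1}^d\left(t_k+\tfrac i2\omega_k\right)^2-\tfrac12|\zeta|^2,
\end{equation*}
and the remaining factor is a polynomial in $t$. Shift the contour by replacing $t$ with $t-\frac i2\omega$. The polynomial factor becomes $2^{d/2}f(2\sqrt\pi\,t+\zeta)\overline{g(2\sqrt\pi\,t-\zeta)}$, and we take $2\sqrt\pi\,t$ as the new variable.

(2) Differentiation under the integral gives \eqref{eq:der}. For \eqref{eq:number}, use $\int t_jh\,d\gamma=\int h'\,d\gamma$ with $h(t)=f'(t+\zeta)\overline{g(t-\zeta)}$ and with $h(t)=f(t+\zeta)\overline{g'(t-\zeta)}$. The last claim is the case $g=f$, $\zeta=0$.
\end{proof}

\subsection{Derivatives of a $p$-th power}
Let $p=2q>2$, and let $G$ be a smooth complex-valued function of $s\in\C$. Since $|\cdot|^p$ is $C^2$ on $\C$, the function $|G|^p$ is $C^2$, and its first and second derivatives vanish at the zeros of $G$. At all other points we put
\begin{equation*}
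  (a,b,c)=\frac1G\left(\partial_sG,\ \partial_{\bar s}G,\ \partial_s\partial_{\bar s}G\right).
\end{equation*}
Writing $|G|^p=\exp(q\log G+q\,\overline{\log G})$ with a local branch of the logarithm, we find
\begin{equation}\label{eq:chain}
  \partial_s|G|^p=q|G|^p\,(a+\bar b),\qquad
  \partial_s\partial_{\bar s}|G|^p=q|G|^p\left(q|a+\bar b|^2+2\re(c-ab)\right).
\end{equation}
In our applications $G$ is a polynomial in all real variables involved, so $|G|^p$ and its first two derivatives grow at most polynomially. This justifies the differentiations under Gaussian integrals and the integration by parts below.

\section{An extremal problem for polynomials}\label{sec:extremal}

By lemma \ref{lem:bracket}, Lieb's inequality for $\psi_f$ and $\psi_g$ is the endpoint $\tau=2/p$ of the following result.

\begin{prop}\label{prop:main}
Let $p>2$ and $0<\tau<2/p$. Then
\begin{equation*}
  \|[f,g]\|_{L^p(\nu_\tau)}\leq\|f\|_\gamma\|g\|_\gamma\qquad\text{for all }f,g\in\mathcal P.
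\end{equation*}
\end{prop}

\begin{proof}
Put $q=p/2$, so that $q\tau<1<q$, and fix $m$. By compactness, $\|[f,g]\|_{L^p(\nu_\tau)}$ has a maximum $M$ over all $f,g\in\mathcal P_m$ with $\|f\|_\gamma=\|g\|_\gamma=1$. Let $(f,g)$ be a maximizer and $F=[f,g]$. It suffices to show that $|F|$ is constant, since then
\begin{equation*}
  M=|F(0)|=|\inner fg_\gamma|\leq1.
\end{equation*}

As $[1,1]=1$, we have $M\geq1$. Thus $F$ is a non-zero polynomial and its zeros form a null set. Let $\E$ denote the integral with respect to the probability measure $M^{-p}|F|^p\,d\nu_\tau$, and let $\Var X=\E|X|^2-|\E X|^2$. Any polynomial divided by $F$ is square integrable for this measure, because $p>2$. Fix a coordinate $j$ as in lemma \ref{lem:bracket}, and set
\begin{gather*}
  u=\frac{[f',g]}F,\qquad v=\frac{[f,g']}F,\qquad w=\frac{[f',g']}F,\\
  D=\E|u-\bar v|^2,\qquad V_\pm=\Var(u\pm\bar v),\qquad\delta=2\re\E(w-uv).
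\end{gather*}
By \eqref{eq:der}, formula \eqref{eq:chain} applies to $F$ as a function of $\zeta_j$ with $(a,b,c)=(u,-v,-w)$. In particular $\partial_{\zeta_j}|F|^p=q|F|^p(u-\bar v)$, so our goal is to prove that $D=0$. We will differentiate
\begin{equation*}
  \Phi(h,k)=\frac1q\log\int_{\C^d}|[h,k]|^p\,d\nu_\tau-\log\|h\|_\gamma^2-\log\|k\|_\gamma^2,\qquad h,k\in\mathcal P_m\setminus\{0\},
\end{equation*}
which by homogeneity is maximal at $(f,g)$.

\smallskip\noindent\textit{Step 1: second derivatives.}
The polynomials $f',g'$ belong to $\mathcal P_m$, and for $s\in\C$ we have
\begin{equation*}
  [f+sf',g\pm sg']=F\cdot\left(1+su\pm\bar sv\pm|s|^2w\right).
\end{equation*}
Let $I(s)=M^{-p}\int|[f+sf',g\pm sg']|^p\,d\nu_\tau$. Then $I(0)=1$, and \eqref{eq:chain} with $(a,b,c)=(u,\pm v,\pm w)$ gives, at $s=0$,
\begin{equation*}
  \frac1q\,\partial_s\partial_{\bar s}\log I=\frac1q\left(\partial_s\partial_{\bar s}I-|\partial_sI|^2\right)=q\,\E|u\pm\bar v|^2\pm\delta-q\,|\E(u\pm\bar v)|^2=qV_\pm\pm\delta.
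\end{equation*}
At $s=0$ we also have $\partial_s\partial_{\bar s}\log\|f+sf'\|_\gamma^2=\|f'\|_\gamma^2-|\inner{f'}f_\gamma|^2$, and likewise for $g\pm sg'$. The second derivative test for $s\mapsto\Phi(f+sf',g\pm sg')$ therefore says that, for both signs,
\begin{equation}\label{eq:second}
  qV_\pm\pm\delta\leq R:=\|f'\|_\gamma^2+\|g'\|_\gamma^2-|\inner{f'}f_\gamma|^2-|\inner{g'}g_\gamma|^2.
\end{equation}

\smallskip\noindent\textit{Step 2: first derivatives.}
We now compute $R$. For $h\in\mathcal P_m$, the derivatives $\partial_s\Phi(f+sh,g)$ and $\partial_s\Phi(f,g+sh)$ vanish at $s=0$. By \eqref{eq:chain} this means that
\begin{equation*}
  \inner hf_\gamma=\E\big([h,g]/F\big),\qquad\inner hg_\gamma=\E\big(\,\overline{[f,h]/F}\,\big).
\end{equation*}
The operator $N$ does not raise the degree. Hence we may take $h=f',Nf$ in the first identity and $h=g',Ng$ in the second. Using \eqref{eq:number}, we obtain
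\begin{equation*}
  \inner{f'}f_\gamma=\E u,\quad\ \|f'\|_\gamma^2=\E(w+\zeta_ju),\quad\ \inner{g'}g_\gamma=\E\bar v,\quad\ \|g'\|_\gamma^2=\E(\bar w-\zeta_j\bar v),
\end{equation*}
and so
\begin{equation*}
  R=2\re\E w+\E\big(\zeta_j(u-\bar v)\big)-|\E u|^2-|\E v|^2.
\end{equation*}
Since $2\re(uv)=|u|^2+|v|^2-|u-\bar v|^2$, the first term is $\delta+\E|u|^2+\E|v|^2-D$. For the second term we integrate by parts:
\begin{equation*}
  \int_{\C^d}\zeta_j\,\partial_{\zeta_j}|F|^p\,d\nu_\tau=\tau\int_{\C^d}\partial_{\bar\zeta_j}\partial_{\zeta_j}|F|^p\,d\nu_\tau.
\end{equation*}
By \eqref{eq:chain} with $(a,b,c)=(u,-v,-w)$, this reads $\E\big(\zeta_j(u-\bar v)\big)=\tau(qD-\delta)$. Finally, $\Var u+\Var v=\frac12(V_++V_-)$ by the parallelogram law. Altogether
\begin{equation}\label{eq:first}
  R=\tfrac12(V_++V_-)+(1-\tau)\delta-(1-q\tau)D.
\end{equation}

\smallskip\noindent\textit{Step 3: eliminating $\delta$.}
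Multiply \eqref{eq:second} by $2-\tau$ for the plus sign and by $\tau$ for the minus sign, and add. Both factors are positive, so
\begin{equation*}
  q(2-\tau)V_++q\tau V_-+2(1-\tau)\delta\leq2R.
\end{equation*}
When we insert \eqref{eq:first} the terms with $\delta$ cancel, and we are left with
\begin{equation*}
  (2q-q\tau-1)\,V_++(1-q\tau)\,(2D-V_-)\leq0.
\end{equation*}
Both coefficients are positive because $q\tau<1<q$. As $V_+\geq0$ and $V_-\leq D$, it follows that $D=0$. Thus $\partial_{\zeta_j}|F|^p=0$ for every $j$. Since $|F|^p$ is real-valued and $C^1$, it is constant.
\end{proof}

\begin{rem}
\begin{enumerate}
\item The variations come from translations. We have $[f(\cdot+\eta),g(\cdot-\eta)]=F(\cdot+\eta)$ for $\eta\in\C^d$, and using $g(\cdot+\eta)$ instead translates the $2d$ real variables of $F$ by imaginary amounts. Translations preserve the degree, which is why we can work in $\mathcal P_m$, where existence and regularity of a maximizer are automatic.
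\item The passage from a sharp Fourier inequality to a contraction for polynomials in Gauss space is Beckner's \cite{Be}. Quadratic expressions like the one in \eqref{eq:chain} govern the proofs of complex hypercontractivity by monotone flows; see Janson \cite{Ja}, and Ivanisvili and Kalantzopoulos \cite{IK} for several functions. Identifying an optimizer by testing the second variation in directions suggested by the symmetries is the strategy of Frank and Lieb \cite{FL} for the Hardy--Littlewood--Sobolev inequality. To our knowledge, the two coupled variations above and the resulting proof of \eqref{eq:lieb} are new.
\end{enumerate}
\end{rem}

\section{The uncertainty principle for the spreading function}\label{sec:spreading}

We first pass from polynomials to trace class operators. The statement is due to Lieb \cite{Lieb} for operators of rank one, and appears in \cite{LS} in this form.

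\begin{cor}\label{cor:lieb}
If $p>2$ and $S\in\tco$, then $\|\F_W(S)\|_{L^p}\leq(2/p)^{d/p}\|S\|_{\tco}$.
\end{cor}

\begin{proof}
The weight $e^{-|\zeta|^2/\tau}$ increases with $\tau$, so proposition \ref{prop:main} extends to $\tau=2/p$ by monotone convergence. By part (1) of lemma \ref{lem:bracket},
\begin{equation*}
  \iint_{\Rdd}|A(\psi_f,\psi_g)|^p\,dz=\left(\frac2p\right)^d\int_{\C^d}|[f,g]|^p\,d\nu_{2/p}\leq\left(\frac2p\right)^d\|\psi_f\|_{L^2}^p\|\psi_g\|_{L^2}^p.
\end{equation*}
The functions $\psi_f$ are dense in $\HS$, and convergence in $\HS$ implies pointwise convergence of ambiguity functions. Fatou's lemma therefore gives \eqref{eq:lieb} for all $\psi,\varphi\in\HS$. Now apply the triangle inequality in $L^p$ to \eqref{eq:svd}.
\end{proof}

The last step is the same as in \cite[Thm. 3.3.3]{Gr} and \cite{LS}.

\begin{thm}\label{thm:main}
Let $S\in\tco$ be non-zero, let $\Omega\subset\Rdd$ have finite measure, and let $0\leq\epsilon\leq1$. If $\iint_\Omega|\F_W(S)(z)|^2\,dz\geq1-\epsilon$, then
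\begin{equation*}
  \mu(\Omega)\geq\frac{(1-\epsilon)^{p/(p-2)}\left(\frac p2\right)^{2d/(p-2)}}{\|S\|_{\tco}^{2p/(p-2)}}\qquad\text{for every }p>2.
\end{equation*}
The choice $p=4$ gives $\mu(\Omega)\geq2^d(1-\epsilon)^2/\|S\|_{\tco}^4$.
\end{thm}

\begin{proof}
H\"older's inequality and corollary \ref{cor:lieb} yield
\begin{equation*}
  1-\epsilon\leq\|\F_W(S)\|_{L^p}^2\,\mu(\Omega)^{(p-2)/p}\leq\left(\frac2p\right)^{2d/p}\|S\|_{\tco}^2\,\mu(\Omega)^{(p-2)/p}.
\end{equation*}
Raise both sides to the power $p/(p-2)$.
\end{proof}

\begin{rem}
\begin{enumerate}
\item The conditions $S\neq0$ and $\epsilon\leq1$ are implicit in \cite{LS}, since the lower bound is otherwise undefined.
\item Theorem \ref{thm:main}, taken in all dimensions, implies \eqref{eq:lieb}, so no weaker estimate could have replaced Lieb's. To see this, let $\psi,\varphi$ be unit vectors and $\Omega_\lambda=\{|A(\psi,\varphi)|>\lambda\}$ for $\lambda>0$. By Moyal's identity \eqref{eq:moyal} below, $\lambda^2\mu(\Omega_\lambda)\leq1$. The theorem with $S=\psi\otimes\varphi$ and $1-\epsilon=\lambda^2\mu(\Omega_\lambda)$ gives $\lambda^p\mu(\Omega_\lambda)\leq(2/p)^d$. Hence, for $r>p$,
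\begin{equation*}
  \iint_{\Rdd}|A(\psi,\varphi)|^r\,dz=\int_0^1r\lambda^{r-1}\mu(\Omega_\lambda)\,d\lambda\leq\frac r{r-p}\left(\frac2p\right)^d.
\end{equation*}
Apply this in dimension $nd$ to the $n$-fold tensor powers of $\psi$ and $\varphi$, take $n$-th roots and let $n\to\infty$. This removes the factor $r/(r-p)$, and \eqref{eq:lieb} follows as $r\downarrow p$.
\end{enumerate}
\end{rem}

\section{Positive correspondence rules and Cohen's class}\label{sec:rules}

Let $\alpha_z(S)=\pi(z)S\pi(z)^*$ and $Q_S(\psi)(z)=\inner{\alpha_z(S)\psi}\psi$ for $S\in\bo$. Plancherel's theorem in the variable $\omega$ gives \textit{Moyal's identity}
\begin{equation}\label{eq:moyal}
  \iint_{\Rdd}|\inner\psi{\pi(z)\varphi}|^2\,dz=\|\psi\|_{L^2}^2\|\varphi\|_{L^2}^2.
\end{equation}
If $S$ is positive and $\{e_k\}$ is an orthonormal basis, then $Q_S(\psi)(z)=\sum_k|\inner\psi{\pi(z)S^{1/2}e_k}|^2$. Integrating term by term, we obtain Werner's formula \cite{We}
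\begin{equation}\label{eq:trace}
  \iint_{\Rdd}Q_S(\psi)(z)\,dz=\tr(S)\|\psi\|_{L^2}^2\qquad(S\geq0,\ \psi\neq0),
\end{equation}
in which both sides may be infinite. For positive $S\in\tco$ and $f\in L^\infty(\Rdd)$, the \textit{convolution} $f\star S$ is the operator determined by $\inner{(f\star S)\psi}\psi=\iint f\,Q_S(\psi)\,dz$.

\subsection{Positive correspondence rules are convolutions}
The next theorem is due to Holevo and Werner \cite{Ho,We}. It is used in \cite[Sec. 6.1]{LS} to characterize mixed-state localization operators.

\begin{thm}
Let $\Gamma:L^\infty(\Rdd)\to\bo$ be linear, positive and weak* to weak* continuous. Suppose that $\Gamma(1)$ is the identity and that $\Gamma(f(\cdot-z))=\alpha_z(\Gamma(f))$ for all $f$ and $z$. Then there is a positive $S\in\tco$ of trace one such that $\Gamma(f)=f\star S$ for all $f\in L^\infty(\Rdd)$.
\end{thm}

\begin{proof}
By weak* continuity, each $\psi\in\HS$ determines $\rho_\psi\in L^1(\Rdd)$ with $\inner{\Gamma(f)\psi}\psi=\iint f\rho_\psi\,dz$. Taking $f=1$ shows that $\iint\rho_\psi\,dz=\|\psi\|_{L^2}^2$. Let $k_n$ be the indicator function of the ball $\{|z|\leq1/n\}$ divided by its measure, and put $S_n=\Gamma(k_n)\geq0$. By covariance,
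\begin{equation}\label{eq:approx}
  Q_{S_n}(\psi)=k_n\ast\rho_\psi.
\end{equation}
Integrating and using \eqref{eq:trace}, we get $\tr(S_n)=1$. The $S_n$ thus have operator norm at most one, and a subsequence converges in the weak operator topology to some $S\geq0$. Along this subsequence, the left side of \eqref{eq:approx} tends pointwise to $Q_S(\psi)$ and the right side tends to $\rho_\psi$ in $L^1$. Hence $\rho_\psi=Q_S(\psi)$ almost everywhere. By \eqref{eq:trace} we have $\tr(S)=1$, and $\Gamma(f)=f\star S$ by the definition of $\rho_\psi$.
\end{proof}

\begin{rem}
The proofs in \cite{We,KLY,LS} use the Radon--Nikodym property of $\tco$. Other proofs use Mackey's imprimitivity theorem or, as Dammeier and Werner do \cite{DW}, the quantum Bochner theorem; see the discussion in \cite[Sec. 5]{FG}. The idea of applying $\Gamma$ to an approximate identity is borrowed from Wendel's description of the multipliers of $L^1$ \cite{Wen}.
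\end{rem}

\subsection{Positive Cohen class distributions}
Let $W(\psi)=\int\psi(x+\frac t2)\overline{\psi(x-\frac t2)}e^{-2\pi i\omega\cdot t}\,dt$ be the Wigner distribution of a Schwartz function $\psi\in\mathcal S(\Rd)$. A tempered distribution $\phi$ on $\Rdd$ defines the \textit{Cohen class distribution} $Q_\phi(\psi)=W(\psi)\ast\phi$. Its \textit{Weyl transform} is the operator $L_\phi:\mathcal S(\Rd)\to\mathcal S'(\Rd)$ with quadratic form $\inner{L_\phi\psi}\psi=\phi(W(\psi))$. Let $P\psi(t)=\psi(-t)$. Since $W(\psi)(z-\cdot)=W(\pi(z)P\psi)$, we have
\begin{equation}\label{eq:cohen}
  Q_\phi(\psi)(z)=\inner{L_\phi\pi(z)P\psi}{\pi(z)P\psi}.
\end{equation}
If $L_\phi$ is bounded, this says that $Q_\phi=Q_S$ with $S=PL_\phi P$, which defines $Q_\phi$ on all of $\HS$.

The following result is \cite[Thm. 7.6]{LS}. For bounded $L_\phi$ our argument is the one given there. We add a proof that boundedness is automatic.

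\begin{thm}
We have $Q_\phi(\psi)\geq0$ and $\iint Q_\phi(\psi)\,dz=\|\psi\|_{L^2}^2$ for all $\psi\in\mathcal S(\Rd)$ if and only if $L_\phi$ is a positive operator of trace one. In that case both properties hold for all $\psi\in\HS$, and
\begin{equation*}
  Q_\phi(\psi)(z)=\sum_n\lambda_n|\inner\psi{\pi(z)\varphi_n}|^2
\end{equation*}
uniformly in $z$, for an orthonormal basis $\{\varphi_n\}$ and numbers $\lambda_n\geq0$ with sum one.
\end{thm}

\begin{proof}
Assume the two properties. By \eqref{eq:cohen} at $z=0$, the expression $\beta(\psi)=\inner{L_\phi\psi}\psi^{1/2}$ is a continuous seminorm on $\mathcal S(\Rd)$. Fix $\varphi\in\mathcal S(\Rd)$ with $\|\varphi\|_{L^2}=1$. Polarizing \eqref{eq:moyal} gives $\psi=\iint\inner\psi{\pi(z)\varphi}\pi(z)\varphi\,dz$. For $\psi\in\mathcal S(\Rd)$ this integral converges absolutely in $\mathcal S(\Rd)$, since the coefficient decays rapidly and each Schwartz seminorm of $\pi(z)\varphi$ grows polynomially. By Cauchy--Schwarz, \eqref{eq:moyal} and \eqref{eq:cohen},
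\begin{equation*}
  \beta(\psi)\leq\iint|\inner\psi{\pi(z)\varphi}|\,\beta(\pi(z)\varphi)\,dz\leq\|\psi\|_{L^2}\left(\iint Q_\phi(P\varphi)\,dz\right)^{1/2}=\|\psi\|_{L^2}.
\end{equation*}
So $L_\phi$ is bounded and positive, and \eqref{eq:trace} for $S=PL_\phi P$ shows that its trace is one. The converse is also given by \eqref{eq:trace}. The expansion follows from the spectral decomposition $S=\sum_n\lambda_n\,\varphi_n\otimes\varphi_n$, and it converges uniformly because its $n$-th term is at most $\lambda_n\|\psi\|_{L^2}^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Be} W. Beckner, Inequalities in Fourier analysis, \textit{Ann. of Math.} 102 (1975), 159--182.

\bibitem{BL} H. J. Brascamp and E. H. Lieb, Best constants in Young's inequality, its converse, and its generalization to more than three functions, \textit{Adv. Math.} 20 (1976), 151--173.

\bibitem{Ca} E. A. Carlen, Some integral identities and inequalities for entire functions and their application to the coherent state transform, \textit{J. Funct. Anal.} 97 (1991), 231--249.

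\bibitem{DW} L. Dammeier and R. F. Werner, Quantum-classical hybrid systems and their quasifree transformations, \textit{Quantum} 7 (2023), 1068.

\bibitem{FL} R. L. Frank and E. H. Lieb, A new, rearrangement-free proof of the sharp Hardy--Littlewood--Sobolev inequality, in \textit{Spectral Theory, Function Spaces and Inequalities}, Birkh\"auser, 2012, 55--67.

\bibitem{FG} R. Fulsche and N. Galke, Quantum harmonic analysis on locally compact abelian groups, arXiv:2308.02078.

\bibitem{Gr} K. Gr\"ochenig, \textit{Foundations of Time-Frequency Analysis}, Birkh\"auser, 2001.

\bibitem{GN} K. Gr\"ochenig and F. Nicola, On the concentration of the ambiguity function on centered balls, arXiv:2611.31326.

\bibitem{GNS} K. Gr\"ochenig, F. Nicola and I. Shafkulovska, Extremal time-frequency representations for Lieb's uncertainty principle, arXiv:2612.16844.

\bibitem{Ho} A. S. Holevo, Covariant measurements and uncertainty relations, \textit{Rep. Math. Phys.} 16 (1979), 385--400.

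\bibitem{IK} P. Ivanisvili and P. Kalantzopoulos, Multiversion of the Hausdorff--Young inequality, arXiv:2506.08494.

\bibitem{Ja} S. Janson, On complex hypercontractivity, \textit{J. Funct. Anal.} 151 (1997), 270--280.

\bibitem{KLY} J. Kiukas, P. Lahti and K. Ylinen, Normal covariant quantization maps, \textit{J. Math. Anal. Appl.} 319 (2006), 783--801.

\bibitem{Lieb} E. H. Lieb, Integral bounds for radar ambiguity functions and Wigner distributions, \textit{J. Math. Phys.} 31 (1990), 594--599.

\bibitem{LS} F. Luef and E. Skrettingland, Mixed-state localization operators: Cohen's class and trace class operators, arXiv:1802.02435.

\bibitem{NT} F. Nicola and P. Tilli, The Faber--Krahn inequality for the short-time Fourier transform, \textit{Invent. Math.} 230 (2022), 1--30.

\bibitem{Wen} J. G. Wendel, Left centralizers and isomorphisms of group algebras, \textit{Pacific J. Math.} 2 (1952), 251--261.

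\bibitem{We} R. F. Werner, Quantum harmonic analysis on phase space, \textit{J. Math. Phys.} 25 (1984), 1404--1411.

\end{thebibliography}

\end{document}
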